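\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{\textbf{Weight Sharing, Bottleneck Layers and Skip Connections Turn the Double Descent Peak of Linear Denoising Autoencoders into a Plateau}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the standard solvable models of double descent, the test error diverges at isolated ratios of dimension to sample size. The two-layer linear denoising autoencoder is one such model. Practical denoisers, however, share their first layer across image patches and place skip connections between intermediate layers. We determine the limiting test error, at the global optimum of the regularized loss, of a shared patch embedding followed by an arbitrary trainable linear network of fixed size. Two new phenomena follow. First, the peak can fill an entire interval of ratios. Throughout this plateau, every network within $\varepsilon$ of the least training loss has test error at least of order $1/\varepsilon$, and regularization of strength $\lambda$ gives test error of exact order $\lambda^{-1/2}$. For simple stationary images, the plateau spans a factor in sample size proportional to the number of patches. Second, skip connections can create the plateau: adding them to a U-Net turns a bounded test error into a divergent one over such a range. We trace both effects to an exact reduction of training to a total least squares problem that has no solution on the plateau.
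\end{abstract}

\section{Introduction}

The double descent curve \cite{belkin,hastie} suggests that fitting the training data as closely as possible is dangerous only near a threshold. At the threshold the test error diverges, and on either side it is finite. Structured data can produce several thresholds \cite{huang,moisescu}, but these are again isolated. It is natural to hope that the same holds for trained networks, so that one only needs the right complexity measure to locate the peaks.

Denoising autoencoders (DAEs) \cite{vincent} allow this hope to be tested exactly. After the one-layer analyses of \cite{sonthalia,kausik}, Ham, Fleissner and Ghoshdastidar \cite{ham} solved the overparameterized two-layer linear DAE. They found that the peak stays at $d=n$, where $d$ is the input dimension and $n$ the sample size, even when the bottleneck is too narrow to interpolate. They also found that an identity skip connection from input to output damps the peak, and they asked about deeper networks with skip connections between intermediate layers.

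Such networks, including the U-Net \cite{unet}, also \emph{share weights} across positions. Some recent denoisers begin with a single narrow linear embedding, applied to every one of many high-dimensional patches \cite{li}. Sharing changes the training problem. In \cite{ham}, each hidden unit has its own $d$ weights. With a shared embedding, the hidden units at all positions draw on the same weights, and training decides how to divide them. The closed-form minimizer is then no longer available.

We solve this non-convex problem in the proportional limit. The answer shows that the picture of isolated peaks fails, already for linear networks with square loss and Gaussian noise. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:setting}, we obtain the limiting loss and test error of a shared embedding followed by any linear network of fixed size. The depth, the hidden widths and the intermediate skip connections are arbitrary, and so is the ratio $d/n$.
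\item In Section~\ref{sec:gen}, we prove that the test error diverges on an explicit \emph{interval} of ratios. The bound applies to every network with nearly minimal training loss, whichever algorithm produced it.
\item We prove that the skip connections of a U-Net create such an interval in a range where the same network without them has bounded test error.
\item In Section~\ref{sec:tls}, we explain these results by an exact reduction to total least squares.
\end{enumerate}

\section{Setting}\label{sec:setting}

We first describe the data and the networks. We then give a formula for a general architecture and specialize the model to U-Nets.

\subsection{Training Setup}

An image is a $p\times d$ matrix whose rows are its $p$ patches. Clean patches lie in an $r$-dimensional subspace, so the training images are $X_i=\xi_iU^\top$, where $\xi_i\in\R^{p\times r}$ and $U\in\R^{d\times r}$ has orthonormal columns. The network receives $Z_i=X_i+A_i$, where the $A_i$ have independent standard Gaussian entries. For $p=1$ this is the data model of \cite{kausik,ham}, rescaled to unit noise.

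We fix $p$ and $r$ and let $n,d\to\infty$ with $d/n\to c\in(0,\infty)$. The $\xi_i$ are deterministic. Viewing them as vectors in $\R^{pr}$, we assume only that
\[
\frac1n\sum_{i=1}^n\xi_i\xi_i^\top\longrightarrow\Sigma\succ0 .
\]
A test image is $X=\xi U^\top$, where $\xi$ has any distribution with second moment $\Sigma$.

\paragraph{Networks}
The first layer $\Theta\in\R^{d\times k}$ embeds every patch into $k$ channels, with $k$ fixed. We call $Z\Theta$ the \emph{code}. The remaining layers compose to a linear \emph{decoder} $D:\R^{p\times k}\to\R^{p\times r}$, and
\[
f(Z)=D(Z\Theta)\,U^\top,\qquad D\in\cD .
\]
Restricting the output to the span of $U$ loses nothing when the output layer is trainable, since projecting onto this span can only lower the loss, the penalty and the test error defined below.

The set $\cD$ describes the architecture and does not depend on $n$ or $d$. We assume that it is closed, and that it contains $H\mapsto D(HT)$ whenever $D\in\cD$ and $T\in\R^{k\times k}$. Neither assumption is restrictive: $T$ can be absorbed into $\Theta$, and our results cover approximate minimizers.

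\paragraph{Loss and Test Error}
Write $|\cdot|$ for the Frobenius norm, so that $|f|$ is the norm of the end-to-end map. With the product regularization used in \cite{ham}, the objective and the test error are
\[
L_{n,\lambda}(f)=\frac1n\sum_{i=1}^n|X_i-f(Z_i)|^2+\lambda|f|^2,
\qquad R(f)=\E_{X,A}|X-f(X+A)|^2 .
\]

\subsection{A General Expression for the Optimum}

Write $D(H)=\sum_{j=1}^pD_jH_j^\top$, where $H_j$ is the $j$-th row of $H$ and $D_j\in\R^{pr\times k}$. Define
\[
\Phi(S)=\sum_jD_jSD_j^\top,\qquad \Phi^*(\Pi)=\sum_jD_j^\top\Pi D_j .
\]
For $\lambda>0$, let $(\Pi,\Lambda)$ be the unique positive definite solution of
\begin{equation}\label{eq:fp}
\Pi=\bigl(I+c\,\Phi(\Lambda^{-1})\bigr)^{-1},\qquad \Lambda=\lambda I+\Phi^*(\Pi).
\end{equation}
For $\beta\in\R^{r\times k}$, which plays the role of $U^\top\Theta$, let $\Gamma$ be the second moment of $\xi-D(\xi\beta)$. Let $S$ be the unique solution of the linear equation
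\begin{equation}\label{eq:S}
S=\beta^\top\beta+c\,\Lambda^{-1}\Phi^*\bigl(\Pi\,(\Gamma+\Phi(S))\,\Pi\bigr)\Lambda^{-1}.
\end{equation}

\begin{theorem}[Limiting Loss and Test Error]\label{thm:general}
Fix $\cD$, $c$ and $\lambda>0$. In probability, $\min_fL_{n,\lambda}(f)$ converges to
\begin{equation}\label{eq:limit}
\cL(\lambda)=\min\bigl\{\Tr(\Pi\Gamma)+\Tr(\beta\Lambda\beta^\top):\ D\in\cD,\ \Phi^*(I)\preceq I,\ \beta\in\R^{r\times k}\bigr\}.
\end{equation}
If $f_n$ minimizes $L_{n,\lambda}$ up to $o_P(1)$, then the distance from $R(f_n)$ to the set of values of $\Tr(\Gamma+\Phi(S))$ at minimizers of \eqref{eq:limit} tends to zero in probability.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The terms $\Tr\Gamma$ and $\Tr\Phi(S)$ are the bias and the variance in the sense of \cite{sonthalia,ham}.

\begin{remark}[A Single Patch]
Take $p=1$ and $c>1$, and let $D_1$ consist of the top $k$ eigenvectors of $\Sigma$. As $\lambda\to0$, a retained eigenvalue $s$ contributes the bias $s(1+s/c)^{-2}$ and the variance $\frac{c}{c-1}\frac{s}{s+c}$. This is the formula of \cite{ham} for the model without skip connection.
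\end{remark}

\subsection{Specialization to U-Nets}\label{sec:unet}

Consider a U-Net with average pooling and nearest-neighbor upsampling. Its coarsest level, the \emph{core}, has $p_0$ positions and carries a dense layer. Each of the $B$ finer levels has a skip connection with a trainable $1\times1$ convolution.

From now on we express the $p$ rows in the orthonormal Haar basis, which leaves the noise distribution unchanged. The detail coefficients of a level are multiplied by the sum of the skip matrices of that level and all finer ones. These sums are free parameters, and the dense layer absorbs the action of the skips on the core. The decoders therefore have the following form.

\begin{definition}[Block Decoders]\label{def:block}
For $b=0,\dots,B$, level $b$ consists of $m_b$ groups of $p_b$ rows, with $m_0=1$. The groups partition the $p$ rows. The \emph{model with skip connections} applies one arbitrary linear map $\R^{p_b\times k}\to\R^{p_b\times r}$ to all groups of level $b$. The \emph{model without skip connections} keeps only the map of level $0$ and outputs zero on the other rows.
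\end{definition}

The U-Net above has $p_b=1$ for $b\ge1$, and larger groups allow strided convolutions of the detail coefficients. For $p_0=p$ we obtain a two-layer network: a shared embedding followed by a dense layer.

\section{The Generalization Error of Weight-Shared Linear DAEs}\label{sec:gen}

We now ask at which ratios $c$ the test error diverges as the regularization vanishes.

\begin{assumption}[Bottleneck and Stationarity]\label{ass}
The embedding is a bottleneck, $k<r$. The first core row of $\xi$ is uncorrelated with the other core rows, meaning that the corresponding blocks of $\Sigma$ vanish.
\end{assumption}

The first Haar row is the normalized spatial mean. The second condition thus holds whenever $\Sigma$ is invariant under cyclic shifts of the patch grid. We use the following quantities:
\begin{itemize}
\item $\kappa$ is the $(k+1)$-th largest eigenvalue of the $r\times r$ second moment of the first row;
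\item $s_1\ge s_2\ge\cdots$ are the eigenvalues of the $p_0r\times p_0r$ second moment of the core rows;
\item $\cE$ is the expected squared norm of the rows of $\xi$ outside the core;
\item $q=k(k+1)/2$.
\end{itemize}
The next definition describes how least squares behaves at the very top of its peak, $c=1$.

\begin{definition}[Critical Ratio]\label{def:crit}
A model is \emph{critical} at $c$ if there are $C,\varepsilon_0>0$ such that, for all fixed $\varepsilon,\lambda\in(0,\varepsilon_0)$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every network $f$ with $L_{n,0}(f)\le\inf L_{n,0}+\varepsilon$ has $R(f)\ge 1/(C\varepsilon)$.
\item[(ii)] Every minimizer $f$ of $L_{n,\lambda}$ has $C^{-1}\lambda^{-1/2}\le R(f)\le C\lambda^{-1/2}$.
\end{enumerate}
\end{definition}

At a critical ratio, any procedure whose excess training loss tends to zero has test error tending to infinity.

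\subsection{Effect of a Shared Bottleneck Layer}

\begin{theorem}[Plateau for the Model without Skip Connections]\label{thm:noskip}
Under Assumption~\ref{ass}, the model without skip connections is critical at every $c$ with
\[
\frac1k\Bigl(q+\sum_{i=1}^{p_0k}\min\{1,s_i/\kappa\}\Bigr)<c<p_0 .
\]
\end{theorem}

The right endpoint is the expected location of the peak: for $c>p_0$, the embedding can assign arbitrary core codes to all training images. The left endpoint is governed by an effective dimension of the images. It does not change when $\Sigma$ is rescaled, so the plateau is present at every noise level.

\subsection{Effect of Intermediate Skip Connections}

\begin{theorem}[Plateau for the Model with Skip Connections]\label{thm:skip}
Let Assumption~\ref{ass} hold, let $p_0\ge q$, and suppose that $\sigma:=s_{p_0-q+1}<\kappa$. The model with skip connections is critical at every $c$ with
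\[
p_0+\frac{(1+\sigma)\,\cE}{k\,(\kappa-\sigma)}<c<p .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:plateau}. The next result, proved in Appendix~\ref{app:tls}, gives the comparison.

\begin{proposition}[Ratios with Bounded Test Error]\label{prop:bounded}
In each case below there is $C$ such that, for every fixed $\lambda\in(0,1]$, all minimizers of $L_{n,\lambda}$ have $R(f)\le C$ with probability tending to one:
\begin{enumerate}
\item[(a)] the model without skip connections for $c>p_0$, and the model with them for $c>p$;
\item[(b)] either model for $c<1/k$;
\item[(c)] the finest skip connection alone, that is $D(H)=HW$, for $c\ne p$.
\end{enumerate}
In case (a), the bound also holds for the minimum-norm minimizer at $\lambda=0$.
\end{proposition}

Thus, on the whole interval of Theorem~\ref{thm:skip}, the core alone has bounded test error, and so does the finest skip connection alone. The U-Net that combines them is critical.

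\begin{remark}[Width of the Plateau]
Let every patch be the sum of a color common to the image and an independent texture, both centered with identity covariance in $\R^r$. Then $\Sigma=(p+1)I_r\oplus I$ and $\kappa=p+1$. The two-layer network is critical for $(q+r+k)/k\le c<p$. The U-Net with $p_0\ge q+r$ is critical for $p_0+2r/k\le c<p$. By Proposition~\ref{prop:bounded}, the right endpoint is exact and the left endpoint is correct up to a factor independent of $p$.

For instance, take $k=1$, $r=2$, a $16\times16$ grid of patches and a $2\times2$ core. Without skip connections the test error is bounded for every $c>4$. With them it diverges for every $c\in[8,256)$.
\end{remark}

\begin{remark}[Approximately Stationary Data]\label{rem:robust}
In both theorems, conclusion (i) of Definition~\ref{def:crit} remains true if the data have any second moment $\Sigma'$ with $\|\Sigma'-\Sigma\|^2\le\varepsilon$. A perturbation of size $\nu$ therefore leaves a plateau of height at least of order $\nu^{-2}$. Appendix~\ref{app:plateau} proves this stronger form.
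\end{remark}

\section{Explaining the Plateau Through Total Least Squares}\label{sec:tls}

The graph of a decoder is the subspace $\{(D(H),H)\}$ of $\R^{pr}\oplus\R^{pk}$. Ordinary regression measures the distance from a (target, code) pair to the graph along the target coordinates. Total least squares \cite{golub} measures the orthogonal distance, and so allows the code to move as well. An embedding that fits the training noise does move the code, and the next theorem makes this correspondence exact.

\begin{theorem}[Training Is Total Least Squares]\label{thm:tls}
For every $\cD$ and $\lambda>0$, the value $\cL(\lambda)$ is the minimum over $D\in\cD$ and $\beta$ of
\begin{equation}\label{eq:tls}
\E\operatorname{dist}^2\bigl((\xi,\xi\beta),\operatorname{graph}D\bigr)+c|\beta|^2
\quad\text{subject to}\quad
\Phi^*\bigl((I+DD^\top)^{-1}+\lambda I\bigr)\preceq cI .
\end{equation}
\end{theorem}

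The proof is in Appendix~\ref{app:tls}. To interpret the constraint, write the singular values of $D$ as $\tan\theta_i$. Taking the trace at $\lambda=0$ gives
\[
\sum_i\sin^2\theta_i\le ck .
\]
The right side is the number of embedding weights per training image. Training divides this budget among the output directions, and a direction that receives a full unit has an infinite singular value.

This suggests the following informal picture. The spatial mean of the image has more than $k$ strong components, but the spatial mean of the code has only $k$ coordinates. The network can fit a further component by storing its training values in a code coordinate that belongs to a weak spatial mode. By stationarity, that coordinate is uncorrelated with the component on new images. Storing the values with amplitude $a$ disturbs the rest of the fit by order $a^2$, while reading them out takes a decoder weight of order $1/a$. Training therefore drives $a$ to zero, and the test error grows like $a^{-2}$. Balancing $a^2$ against the penalty $\lambda a^{-2}$ predicts the following law, which we prove in Appendix~\ref{app:plateau}.

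\begin{theorem}[Square-Root Law]\label{thm:sqrt}
Let $\cL(0)=\lim_{\lambda\to0}\cL(\lambda)$. Under the hypotheses of Theorem~\ref{thm:noskip} or Theorem~\ref{thm:skip}, there is $C$ such that
\[
C^{-1}\sqrt\lambda\le\cL(\lambda)-\cL(0)\le C\sqrt\lambda\qquad(0<\lambda\le1).
\]
\end{theorem}

\section{Discussion}

\paragraph{Complexity Measures and the Location of the Peak}
In \cite{ham} the peak occurs without interpolation, but a dimension count still locates it. Here the critical ratios of a single architecture form a continuum, and the training error is positive at all of them. No rule that equates the sample size with one of finitely many parameter counts can describe this set.

\paragraph{The Role of Skip Connections}
The identity skip of \cite{ham} changes the target of training. An intermediate skip connection instead gives the embedding more outputs to fit. Without it, the embedding has spare capacity when $c>p_0$, and shrinking the code gains nothing. With it, spare capacity can always be spent on the fine details, so the core is rewarded for shrinking its code.

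\paragraph{Future Work \& Limitations}
Our networks are linear, and $p$, $r$ and $k$ are fixed. We bound the left end of the plateau but do not locate it exactly. We also do not show that gradient descent reaches the minimal loss, and the untrained identity skip of \cite{ham} lies outside our model. Whether nonlinear decoders have a plateau is an open question.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses related work and Appendix~\ref{app:notation} fixes notation. Appendix~\ref{app:general} proves the general formula, Appendix~\ref{app:tls} proves the reduction and the upper bounds, and Appendix~\ref{app:plateau} establishes the plateau.

\section{Related Works}\label{app:related}

\paragraph{Solvable Denoisers}
The closest work is \cite{ham}, from which we take the low-rank data model and the regularizer. Cui and Zdeborov\'a \cite{cui} use the replica method for a nonlinear DAE whose decoder is tied to its encoder. George and Macris \cite{george} study a rank-constrained readout on fixed random features. These solvable models do not share a trained layer across positions.

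\paragraph{Shapes of Generalization Curves}
Multiple peaks arise from degenerate or heterogeneous covariates \cite{huang,moisescu} and from tailored feature distributions \cite{chen}. Convolutional ridge regression exhibits double descent \cite{sahraee}. These estimators solve convex problems with fixed features. Sharp results for non-convex single-index risks are obtained in \cite{saeed} when the ratio of samples to dimension is large enough. To our knowledge, an interval of critical ratios has not previously been established for a trained linear network.

\paragraph{Ill-Posedness and Tools}
It is classical that total least squares can fail to have a solution \cite{golub,huffel}. Diverging factors also occur in tensor approximation, because the model class is not closed \cite{desilva}. Our classes of end-to-end maps are closed and the population problem has a minimizer, so the plateau is caused by overfitting. Equation~\eqref{eq:fp} is the standard matrix Dyson equation for block Gaussian matrices \cite{far,helton}, and we include a short derivation for the real case. The dimension count in Step~4 of Appendix~\ref{app:plateau} is in the spirit of the second-order analysis in \cite{boumal}.

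\section{Notation}\label{app:notation}

We write $\|\cdot\|$ for the operator norm and $P^\perp=I-P$ for an orthogonal projector $P$. ``With high probability'' means with probability tending to one. The constant $C$ may change from line to line and never depends on $n$. Outside Appendix~\ref{app:general}, it does not depend on $\lambda$ or $\varepsilon$ either. Since $R(f)=\E|X-f(X)|^2+|f|^2$,
\begin{equation}\label{eq:normrisk}
|f|^2\le R(f)\le C(1+|f|^2).
\end{equation}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We solve the problem for a fixed decoder and then minimize over decoders. In the two lemmas, $\lambda I$ in \eqref{eq:fp} is replaced by a general $k\times k$ matrix $\Delta\succ0$.

\begin{lemma}[The Fixed Point]\label{lem:fp}
The system \eqref{eq:fp} has a unique positive definite solution, which is smooth in $(D,\Delta)$. The map $\Psi(Q)=c\Lambda^{-1}\Phi^*(\Pi\Phi(Q)\Pi)\Lambda^{-1}$ has spectral radius less than one. In particular, \eqref{eq:S} has a unique solution.
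\end{lemma}

\begin{proof}
The map $\mathcal F(\Lambda)=\Delta+\Phi^*\bigl((I+c\Phi(\Lambda^{-1}))^{-1}\bigr)$ is monotone, with values between $\Delta$ and $\Delta+\Phi^*(I)$. Its iterates from $\Delta$ therefore increase to a fixed point. For $t>1$ we have $\mathcal F(t\Lambda)\preceq t\mathcal F(\Lambda)-(t-1)\Delta$. Given fixed points $\Lambda$ and $\Lambda'$, let $t$ be minimal with $\Lambda'\preceq t\Lambda$. If $t>1$, then $\Lambda'\prec t\Lambda$, a contradiction. Uniqueness follows by symmetry.

The derivative of $\mathcal F$ at $\Lambda$ is the adjoint $\Psi^*$. It preserves positive semidefiniteness, and
\[
\Psi^*(\Lambda)=\Phi^*(\Pi-\Pi^2)\preceq\Lambda-\Delta\prec\Lambda .
\]
Hence its spectral radius is less than one, and the implicit function theorem gives smoothness.
\end{proof}

\begin{lemma}[Fitting with the Noise Coordinates]\label{lem:ridge}
Let $G_i\in\R^{p\times(d-r)}$ be independent standard Gaussian matrices. Let the vectors $v_i\in\R^{pr}$ be independent of them, with $\frac1n\sum_iv_iv_i^\top\to\Gamma'$ in probability. Then, in probability,
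\[
V_n(\Delta):=\min_{\Theta'}\Bigl\{\frac1n\sum_i|v_i-D(G_i\Theta')|^2+\Tr(\Theta'\Delta\Theta'^\top)\Bigr\}\longrightarrow\Tr(\Pi\Gamma'),
\]
and the minimizer satisfies $\Theta'^\top\Theta'\to Q$, where $Q=c\Lambda^{-1}\Phi^*(\Pi\Gamma'\Pi)\Lambda^{-1}+\Psi(Q)$.
\end{lemma}

\begin{proof}
Let $M$ be the map $\Theta'\mapsto n^{-1/2}(D(G_i\Theta'))_{i\le n}$, and let $\Delta$ act on each row of $\Theta'$. Then
\[
V_n(\Delta)=\tfrac1n\,v^\top(I+M\Delta^{-1}M^\top)^{-1}v .
\]
Let $\Pi_n$ be the average of the $n$ diagonal blocks of this inverse. Let $\Lambda_n^{-1}$ be the average of the $d-r$ diagonal blocks of $(\Delta+M^\top M)^{-1}$.

By the Schur complement formula, the $i$-th block of the first matrix is
\[
\bigl(I+M_i(\Delta+M_{-i}^\top M_{-i})^{-1}M_i^\top\bigr)^{-1},
\]
where $M_i$ is the $i$-th block row and $M_{-i}$ consists of the others. The inner inverse is bounded and independent of $M_i$. It differs from $(\Delta+M^\top M)^{-1}$ by a matrix of bounded rank and norm. The Gaussian quadratic form has conditional variance $O(1/n)$, so it equals $c\Phi(\Lambda_n^{-1})$ up to an error that vanishes in $L^2$, uniformly in $i$. The same argument applies to the block columns, which are also independent. Thus
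\[
\Pi_n=\bigl(I+c\Phi(\Lambda_n^{-1})\bigr)^{-1}+o_P(1),\qquad
\Lambda_n^{-1}=\bigl(\Delta+\Phi^*(\Pi_n)\bigr)^{-1}+o_P(1).
\]
Both sequences are bounded, so uniqueness in Lemma~\ref{lem:fp} gives $\Pi_n\to\Pi$.

The law of $M$ is invariant under a Haar orthogonal matrix $O$ acting on the sample index. For an $n\times n$ matrix $N$ of bounded norm and vectors $x,y$ of norm $O(\sqrt n)$, the quantity $\frac1nx^\top ONO^\top y$ has mean $\frac{x^\top y}{n}\frac{\Tr N}{n}$ and variance $O(1/n)$. Applying this to each pair of the $pr$ coordinates gives $V_n(\Delta)\to\Tr(\Pi\Gamma')$.

Finally, $V_n$ is concave in $\Delta$ with gradient $\Theta'^\top\Theta'$, and its limit is differentiable. The gradients therefore converge. Differentiating \eqref{eq:fp} gives
\[
\dot\Lambda=\dot\Delta+\Psi^*(\dot\Lambda),\qquad \dot\Pi=c\,\Pi\,\Phi(\Lambda^{-1}\dot\Lambda\Lambda^{-1})\,\Pi .
\]
Hence $\Tr(\dot\Pi\Gamma')=\Tr\bigl(\dot\Lambda(Q-\Psi(Q))\bigr)=\Tr(\dot\Delta Q)$.
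\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $N=\Phi^*(I)$, so that $|f|^2=\Tr(\Theta N\Theta^\top)$. Replacing $D_j$ by $D_j(N^\dagger)^{1/2}$ and $\Theta$ by $\Theta N^{1/2}$ leaves $f$ unchanged. Afterwards $\Phi^*(I)\preceq I$ and $|f|=|\Theta|$. Conversely, $\Phi^*(I)\preceq I$ implies $|f|\le|\Theta|$. We may therefore use the penalty $\lambda|\Theta|^2$ and restrict $D$ to the compact set where $\Phi^*(I)\preceq I$.

Rotate so that $U$ spans the first $r$ coordinates. Write $A_i=(a_i,G_i)$, and split $\Theta$ into its first $r$ rows $\beta$ and the remainder $\Theta'$. Apply Lemma~\ref{lem:ridge} with
\[
v_i=\xi_i-D\bigl((\xi_i+a_i)\beta\bigr),\qquad \Gamma'=\Gamma+\Phi(\beta^\top\beta),\qquad\Delta=\lambda I .
\]
For fixed $(D,\beta)$, the minimum over $\Theta'$ tends to $\Tr(\Pi\Gamma')+\lambda|\beta|^2=\Tr(\Pi\Gamma)+\Tr(\beta\Lambda\beta^\top)$. Moreover $\Theta^\top\Theta\to\beta^\top\beta+Q=S$, so the test error $\Tr(\Gamma+\Phi(\Theta^\top\Theta))$ tends to $\Tr(\Gamma+\Phi(S))$.

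Comparison with $f=0$ confines $\beta$ to a bounded set, both at finite $n$ and in \eqref{eq:limit}. With high probability, the stacked $np\times d$ input matrix has norm at most $C\sqrt n$. On this event, the optimal $\Theta'$ and the optimal value are Lipschitz in $(D,\beta)$ on bounded sets, uniformly in $n$. A finite net makes both limits uniform. For an approximate minimizer, $(D,\beta)$ therefore approaches the minimizers of \eqref{eq:limit}, and strong convexity puts $\Theta'$ within $o_P(1)$ of its optimal value.
\end{proof}

\section{Total Least Squares and Upper Bounds}\label{app:tls}

\begin{proof}[Proof of Theorem~\ref{thm:tls}]
If $P$ projects onto the graph of $D$, then
\begin{equation}\label{eq:graph}
P^\perp=\begin{pmatrix}I\\-D^\top\end{pmatrix}(I+DD^\top)^{-1}\begin{pmatrix}I&-D\end{pmatrix}.
\end{equation}
The objective of \eqref{eq:tls} is thus $\Tr((I+DD^\top)^{-1}\Gamma)+c|\beta|^2$. We use tildes for the variables of \eqref{eq:tls}.

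Given $(D,\beta)$ in \eqref{eq:limit}, put $T=(\Lambda/c)^{1/2}$, $\tilde D_j=D_jT^{-1}$ and $\tilde\beta=\beta T$. Then $\Gamma$ is unchanged and $(I+\tilde D\tilde D^\top)^{-1}=\Pi$, so the two objectives agree. The constraint holds because $\tilde\Phi^*(\Pi+\lambda I)\preceq T^{-1}\Lambda T^{-1}=cI$.

Conversely, let $(\tilde D,\tilde\beta)$ be feasible and put $\Pi=(I+\tilde D\tilde D^\top)^{-1}$. The matrix $N=cI-\tilde\Phi^*(\Pi)$ satisfies $N\succeq\lambda\tilde\Phi^*(I)$. It is invertible, since $Ne=0$ would force $\tilde D_je=0$ for all $j$, and then $Ne=ce$. Put
\[
T=(\lambda N^{-1})^{1/2},\qquad D_j=\tilde D_jT,\qquad\beta=\tilde\beta T^{-1},\qquad\Lambda=cT^2 .
\]
Then $\Phi^*(I)\preceq I$, the pair $(\Pi,\Lambda)$ solves \eqref{eq:fp}, and the objectives agree again.
\end{proof}

\subsection{A Compact Problem for Block Decoders}

In the model without skip connections, the rows outside the core only add constants to the losses and the test error. We discard them and treat this model as the case $B=0$, $p=p_0$.

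Let $\Sigma_b$ be the second moment of a group of level $b$, averaged over the $m_b$ groups. Let $C_b(\beta)$ be the second moment of $(\zeta,\zeta\beta)$ when $\zeta\in\R^{p_b\times r}$ has second moment $\Sigma_b$. Let $P_b$ range over \emph{all} orthogonal projectors of rank $p_bk$ on $\R^{p_br}\oplus\R^{p_bk}$, and define
\[
J(P,\beta)=\sum_bm_b\Tr\bigl(P_b^\perp C_b(\beta)\bigr)+c|\beta|^2,\qquad
F(P)=\sum_bm_b\sum_{j=1}^{p_b}(P_b^\perp)_{[j]} .
\]
Here $(\cdot)_{[j]}$ is the $k\times k$ diagonal block belonging to the $j$-th code row. By \eqref{eq:graph}, problem \eqref{eq:tls} minimizes $J$ over those $P$ that are graphs of decoders with
\begin{equation}\label{eq:budget}
F(P)+\lambda\Phi^*(I)\preceq cI .
\end{equation}
We compare it with $\ell_*=\min\{J(P,\beta):F(P)\preceq cI\}$. This minimum is attained, and $\ell_*\le\cL(\lambda)$.

We use the CS decomposition \cite{paige} in the following form. Since $r\ge k$, the range of $P_b$ has an orthonormal basis
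\begin{equation}\label{eq:cs}
x_i=(\sin\theta_i\,u_i,\ \cos\theta_i\,v_i),\qquad i=1,\dots,p_bk,
\end{equation}
where the $u_i$ are orthonormal in $\R^{p_br}$ and the $v_i$ form an orthonormal basis of $\R^{p_bk}$. The angles can be varied independently. The code block of $P_b^\perp$ is $\sum_i\sin^2\theta_i\,v_iv_i^\top$, so $F$ is linear in the numbers $\sin^2\theta_i$. If no cosine vanishes, the range is the graph of $\sum_i\tan\theta_i\,u_iv_i^\top$.

\begin{lemma}[Shrinking the Angles]\label{lem:upper}
For $\lambda\le1$ we have $\cL(\lambda)\le\ell_*+C\sqrt\lambda$. In particular $\cL(0)=\ell_*$. If $\ell_*$ is attained at a point where no cosine vanishes, then $\cL(\lambda)\le\ell_*+C\lambda$.
\end{lemma}

\begin{proof}
It suffices to treat small $\lambda$. Take a minimizer, and change every angle so that $\sin^2\theta_i'=(1-t)\sin^2\theta_i$. This multiplies $F$ by $1-t$.

As a function of $\theta_i$, the objective $J$ is affine in $\sin^2\theta_i$, apart from one term $a_i\sin\theta_i\cos\theta_i$. Choose the sign of $\theta_i'$ to make this term nonpositive. Since $|\sin\theta_i'\cos\theta_i'|\ge(1-t)|\sin\theta_i\cos\theta_i|$, the objective increases by at most $Ct$.

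Because $\cos^2\theta_i'\ge\max\{t,\cos^2\theta_i\}$, the new projectors are graphs, and the decoder has $\|D\|^2\le1/t$. Also $\Phi^*(I)\preceq p\|D\|^2I$, so \eqref{eq:budget} holds once $\lambda p\|D\|^2\le ct$. We may take $t=(p\lambda/c)^{1/2}$. If no original cosine vanishes, then $\|D\|\le C$ and $t=C\lambda$ suffices.
\end{proof}

If $f$ minimizes $L_{n,\lambda}$, then $\frac\lambda2|f|^2\le\min L_{n,\lambda}-\min L_{n,\lambda/2}$. Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:upper}
|f|^2\le\frac2\lambda\bigl(\cL(\lambda)-\ell_*\bigr)+o_P(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Suppose $c>p$, with the convention above for the model without skip connections. The stacked $np\times d$ input matrix contains $d-r$ standard Gaussian columns, so its least singular value is at least $\sqrt d/C$ with high probability. In each level, encode the groups by their top $p_bk$ empirical principal components and decode with the corresponding eigenvectors. These codes are realized by some $\Theta$ with $|\Theta|\le C$. By the Eckart--Young theorem, the resulting network minimizes $L_{n,0}$. Its norm bounds that of the minimum-norm minimizer and of every minimizer of $L_{n,\lambda}$. By \eqref{eq:normrisk}, this proves (a), and also (c) for $c>p$.

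If $c<1/k$, every feasible angle has $\sin^2\theta_i\le\Tr F\le ck<1$. The decoder in (c) consists of a single level with $p$ groups of one row, to which the constructions above apply unchanged. For it, $F\preceq cI$ gives $\sin^2\theta_i\le c/p$, which is less than one when $c<p$. In both cases we conclude by Lemma~\ref{lem:upper}, \eqref{eq:upper} and \eqref{eq:normrisk}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:noskip}, \ref{thm:skip} and \ref{thm:sqrt}}\label{app:plateau}

The main step is the following lower bound.

\begin{proposition}[Cost of a Finite Decoder]\label{prop:key}
Let $\Sigma$ and $c$ satisfy the hypotheses of Theorem~\ref{thm:noskip} or Theorem~\ref{thm:skip}. There are $\gamma,C_1>0$ with the following property. If the data have second moment $\Sigma'$ with $\nu:=\|\Sigma'-\Sigma\|\le\gamma$, then the corresponding values $\cL$ and $\ell_*$ satisfy
\[
\cL(\lambda)\ge\ell_*+\sqrt\lambda/C_1-C_1\nu^2\qquad(0<\lambda\le1).
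\]
\end{proposition}

\begin{proof}
Let $(P^\circ,\beta^\circ)$ be feasible for \eqref{eq:budget}, with decoder $D^\circ$. We compare it with the minimizer of an auxiliary problem. We show that this minimizer exhausts the constraint, and that its core subspace nearly contains a vector $(u,0)$. A graph can nearly contain such a vector only if the decoder is large.

For small $\gamma>0$ and large $\rho$, let $(P,\beta)$ be a global minimizer, without the constraint on $F$, of
\begin{equation}\label{eq:pen}
J(P,\beta)+\gamma|P_0-P_0^\circ|^2+\psi(F(P)),\qquad
\psi(F)=\gamma\Tr F+\rho^{-1}\Tr e^{\rho(F-cI)} .
\end{equation}
Below, $o(1)$ refers to $\rho\to\infty$, and $C$ does not depend on $\gamma$, $\rho$, $\nu$ or $(P^\circ,\beta^\circ)$. Comparison with the zero decoder and $\beta=0$ shows that the minimum is at most $C$. Hence
\begin{equation}\label{eq:apriori}
|\beta|\le C,\qquad F:=F(P)\preceq(c+o(1))I .
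\end{equation}
Let $Y=\nabla\psi(F)=\gamma I+e^{\rho(F-cI)}$. Let $\mu$ be its least eigenvalue, with unit eigenvector $e\in\R^k$. Define the positive semidefinite matrices
\[
K_b=C_b(\beta)+\bigl(0\oplus(I_{p_b}\otimes Y)\bigr)+2\gamma P_0^\circ\,\mathbf 1_{b=0}.
\]
We have $|P_0-P_0^\circ|^2=2\Tr(P_0^\perp P_0^\circ)$. So if $\psi$ is replaced by its linearization at $F$, the part of \eqref{eq:pen} that depends on $P$ becomes $\sum_bm_b\Tr(P_b^\perp K_b)$.

\medskip\noindent\textbf{Step 1: Optimality conditions.}
Take unit vectors $x\in\operatorname{range}P_b$ and $y\in\operatorname{range}P_b^\perp$. Rotating $x$ toward $y$ by an angle $t$ changes $P_b$ by
\[
\sin t\cos t\,(xy^\top+yx^\top)+\sin^2t\,(yy^\top-xx^\top).
\]
The first-order condition is $x^\top K_by=0$. Thus $P_b$ commutes with $K_b$.

Let $\bar x,\bar y\in\R^{p_b\times k}$ be the code parts of $x$ and $y$. If $\bar x^\top\bar y+\bar y^\top\bar x=0$, then $F$ changes by $O(t^2)$, and \eqref{eq:pen} changes by $m_bt^2(x^\top K_bx-y^\top K_by)+O(t^4)$. Therefore
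\begin{equation}\label{eq:second}
\bar x^\top\bar y+\bar y^\top\bar x=0\quad\Longrightarrow\quad x^\top K_bx\ge y^\top K_by .
\end{equation}

Next let $E_b$ project onto $\{(0,he^\top):h\in\R^{p_b}\}$. Differentiating along $\beta(I+tee^\top)$ gives
\[
c|\beta e|^2=-\sum_bm_b\Tr\bigl(E_bP_b^\perp C_b(\beta)\bigr).
\]
Express $C_b(\beta)$ through $K_b$, and use $P_b^\perp K_b\succeq0$ and $\sum_bm_b\Tr(E_bP_b^\perp)=e^\top Fe$. The right side is then at most $\mu\,e^\top Fe+2\gamma p_0$. By \eqref{eq:apriori},
\begin{equation}\label{eq:beta}
|\beta e|^2\le(1+o(1))\mu+C\gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: The constraint is tight.}
Since $r>k$, the range of $P_b^\perp$ contains a unit vector $y=(u,0)$. For this $y$, the condition in \eqref{eq:second} holds for every $x$. If $\gamma$ is small, then $y^\top K_by\ge s_*:=\lambda_{\min}(\Sigma)/2$. Because $K_b\succeq0$ commutes with $P_b$, it follows that $K_b\succeq s_*P_b$. Hence
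\[
s_*\,(p-e^\top Fe)\le\sum_bm_b\Tr(E_bK_b)\le p\bigl(\|\Sigma'\|\,|\beta e|^2+\mu+2\gamma\bigr)\le C(\mu+\gamma).
\]
The left side is at least $s_*(p-c)-o(1)$, and $c<p$. So there is $\mu_0>0$ such that $\mu\ge\mu_0$ for all small $\gamma$ and large $\rho$. Taking $\gamma\le\mu_0/2$, we get $e^{\rho(F-cI)}\succeq(\mu_0/2)I$. Together with \eqref{eq:apriori}, this gives
\begin{equation}\label{eq:tight}
F=cI+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: The share of the skip connections.}
Fix $b\ge1$ and one angle $\theta_i$ in \eqref{eq:cs}, and vary only this angle. Put $z=\sin^2\theta_i$. The term $\psi(F)$ is a differentiable function of $z$ alone. The term $J$ equals $a_0+a_1z+a_2\sin\theta_i\cos\theta_i$. Optimizing the sign of $\theta_i$ turns it into
\[
a_0+a_1z-|a_2|\sqrt{z(1-z)},
\]
which is convex on $[0,1]$. A minimizer of the sum of a convex function and a differentiable function remains a minimizer when the latter is linearized at that point. Since $(P,\beta)$ is a global minimizer, $x_i$ therefore maximizes $x^\top K_bx$ over the unit circle of the plane spanned by $(u_i,0)$ and $(0,v_i)$.

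So $x_i$ is a top eigenvector of the compression of $K_b$ to this plane. Its eigenvalue is at least $(0,v_i)^\top K_b(0,v_i)\ge\mu$. The compression is positive semidefinite, which gives $u_i^\top\Sigma_b'u_i\ge\mu\sin^2\theta_i$. Summing over $i$ and $b\ge1$, and bounding the contribution of the core by $p_0k$, we obtain
\begin{equation}\label{eq:share}
\Tr F\le p_0k+\frac{\cE+C\gamma}{\mu}.
\end{equation}

\medskip\noindent\textbf{Step 4: A spectral gap in the core.}
Let $\kappa'>0$ be the largest eigenvalue of $K_0$ on the range of $P_0^\perp$, with unit eigenvector $y$. We claim that there is $\delta>0$, depending only on $\Sigma$, $c$ and the architecture, such that
\begin{equation}\label{eq:gap}
\kappa'\le\kappa-2\delta\qquad\text{for small $\gamma$ and large $\rho$.}
\end{equation}
For this $y$, the condition in \eqref{eq:second} imposes at most $q$ linear equations on $x$. Hence all but at most $q$ of the $p_0k$ eigenvalues of $K_0$ on the range of $P_0$ are at least $\kappa'$.

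\emph{Without skip connections.} Let $P'\preceq P_0$ project onto the eigenvectors with eigenvalue at least $\kappa'$. Then $\kappa'P'\preceq K_0$. The target block of $P'$, meaning its compression to $\R^{p_0r}$, is therefore bounded by both $I$ and $(\Sigma_0'+2\gamma I)/\kappa'$. It has rank at most $p_0k$. By \eqref{eq:cs}, $\Tr F$ equals the trace of the target block of $P_0$. Thus
\[
ck+o(1)=\Tr F\le q+\sum_{i=1}^{p_0k}\min\Bigl\{1,\frac{s_i+3\gamma}{\kappa'}\Bigr\}.
\]
The right side is continuous, and nonincreasing in $\kappa'$. At $\gamma=0$ and $\kappa'=\kappa$ it is strictly less than $ck$, by hypothesis. This proves \eqref{eq:gap}.

\emph{With skip connections.} Counting $y$, the matrix $K_0$ has at least $p_0k-q+1$ eigenvalues that are at least $\kappa'$. Compress it to the sum of $\R^{p_0r}\oplus0$ and the range of $E_0$, a subspace of codimension $p_0(k-1)$. By interlacing, the $(p_0-q+1)$-th eigenvalue of the compression is at least $\kappa'$.

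The compression is the second moment of $(\zeta,\zeta\beta e)$ plus a matrix of norm at most $\mu+2\gamma$. The map $\zeta\mapsto(\zeta,\zeta\beta e)$ has squared norm at most $1+|\beta e|^2$. Hence
\[
\kappa'\le(1+|\beta e|^2)(\sigma+\gamma)+\mu+2\gamma .
\]
By \eqref{eq:tight} and \eqref{eq:share}, $\mu\le\mu_1+C\gamma+o(1)$, where $\mu_1=\cE/(k(c-p_0))$. With \eqref{eq:beta}, we get
\[
\kappa'\le\sigma+(1+\sigma)\mu_1+C\gamma+o(1).
\]
The hypothesis of Theorem~\ref{thm:skip} says that $\sigma+(1+\sigma)\mu_1<\kappa$, which proves \eqref{eq:gap}.

\medskip\noindent\textbf{Step 5: The core subspace is nearly vertical.}
Let $K$ be the matrix $K_0-2\gamma P_0^\circ$, computed with $\Sigma$ in place of $\Sigma'$ and with the same $\beta$ and $Y$. This replacement changes it by at most $C\nu$. Since $P_0$ commutes with $K_0$, for small $\gamma$ we have
\[
\|P_0^\perp KP_0\|\le2\gamma\|P_0-P_0^\circ\|+C\nu,\qquad P_0^\perp KP_0^\perp\preceq(\kappa-\delta)P_0^\perp .
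\]
By Assumption~\ref{ass}, the $r+k$ target and code coordinates of the first row span an invariant subspace of $K$. The compression of $K$ to the $r$ target coordinates is the second moment of the first row. By interlacing, this invariant subspace contains $k+1$ orthonormal eigenvectors with eigenvalues at least $\kappa$. Collect them in a matrix $V$, so that $KV=V\Omega$ with $\Omega\succeq\kappa I$. Only $k$ code coordinates are involved, so the range of $V$ contains a unit vector $(u,0)$.

We now use the Davis--Kahan argument \cite{davis}. If $\Omega\succeq\kappa I$ and $N\preceq(\kappa-\delta)I$, then every $W$ satisfies $\delta\|W\|\le\|W\Omega-NW\|$, because $W=\int_0^\infty e^{tN}(W\Omega-NW)e^{-t\Omega}\,dt$. Apply this on the range of $P_0^\perp$, with $W=P_0^\perp V$ and $N=P_0^\perp KP_0^\perp$. Here $W\Omega-NW=P_0^\perp KP_0V$, so $\|P_0^\perp V\|\le C(\|P_0-P_0^\circ\|+\nu)$. By \eqref{eq:graph},
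\begin{equation}\label{eq:vertical}
\frac1{1+\|D^\circ\|^2}\le\bigl|(P_0^\circ)^\perp(u,0)\bigr|^2\le C\bigl(|P_0-P_0^\circ|^2+\nu^2\bigr).
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
Fix $\gamma$ small enough for the previous steps. Comparing the values of \eqref{eq:pen} at $(P^\circ,\beta^\circ)$ and $(P,\beta)$ gives
\[
J(P^\circ,\beta^\circ)+\gamma\Tr F(P^\circ)+\frac k\rho\ \ge\ J(P,\beta)+\gamma\Tr F+\gamma|P_0-P_0^\circ|^2 .
\]
By \eqref{eq:apriori} and compactness, $J(P,\beta)\ge\ell_*-o(1)$. By \eqref{eq:tight} and \eqref{eq:budget}, $\Tr F-\Tr F(P^\circ)\ge\lambda\|D^\circ\|^2-o(1)$. Insert \eqref{eq:vertical} and let $\rho\to\infty$:
\[
J(P^\circ,\beta^\circ)\ge\ell_*+\gamma\lambda\|D^\circ\|^2+\frac{\gamma}{C(1+\|D^\circ\|^2)}-\gamma\nu^2 .
\]
For $z\ge0$ and $\lambda\le1$ we have $\lambda z+(1+z)^{-1}\ge2\sqrt\lambda-\lambda\ge\sqrt\lambda$. Minimizing over $(P^\circ,\beta^\circ)$ completes the proof.
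\end{proof}

Theorem~\ref{thm:sqrt} follows from Lemma~\ref{lem:upper} and Proposition~\ref{prop:key} with $\nu=0$.

\begin{proof}[Proof of Theorems~\ref{thm:noskip} and \ref{thm:skip}, and of Remark~\ref{rem:robust}]
Let $\varepsilon$ be small and $\nu^2\le\varepsilon$. Choose $\lambda'$ so that $\sqrt{\lambda'}=C_1(C_1+4)\varepsilon$. By Theorem~\ref{thm:general} and Proposition~\ref{prop:key}, with high probability every network satisfies
\[
L_{n,0}(f)+\lambda'|f|^2\ge\cL(\lambda')-\varepsilon\ge\ell_*+3\varepsilon .
\]
On this event,
\begin{equation}\label{eq:trade}
L_{n,0}(f)\le\ell_*+2\varepsilon\quad\Longrightarrow\quad R(f)\ge|f|^2\ge\frac{\varepsilon}{\lambda'}=\frac1{C_1^2(C_1+4)^2\,\varepsilon}.
\end{equation}
Theorem~\ref{thm:general} and Lemma~\ref{lem:upper} also give $\inf L_{n,0}\le\ell_*+\varepsilon$ with high probability. This proves part (i) of Definition~\ref{def:crit}, and Remark~\ref{rem:robust}.

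For part (ii), let $\nu=0$ and let $f$ minimize $L_{n,\lambda}$. By the same two results, $L_{n,0}(f)\le\ell_*+2C\sqrt\lambda$ with high probability. Applying \eqref{eq:trade} with $\varepsilon=C\sqrt\lambda$ gives the lower bound of order $\lambda^{-1/2}$. The upper bound follows from \eqref{eq:upper}, Lemma~\ref{lem:upper} and \eqref{eq:normrisk}.
\end{proof}

\end{document}
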